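\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\argmax}{argmax}

\title{\textbf{A characterization of Fisher consistency\\ for dynamic treatment regimes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper determines which surrogate losses are Fisher consistent for learning all stages of a dynamic treatment regime at once. The answer was known only for products of nonnegative one-stage surrogates. We give a necessary and sufficient condition for every measurable loss that is bounded below, with any number of stages and treatments. Every consistent loss obeys a comparison theorem, and we identify its best convex form. For strictly monotone convex losses, consistency is equivalent to a first-order condition, and also to consistency on problems without covariates. For differentiable margin losses of this kind with two binary stages, it reduces to one identity between partial derivatives.
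\end{abstract}

\section{Introduction}

A dynamic treatment regime chooses a sequence of treatments, each in the light of everything observed so far. Zhao et al.\ \cite{Zhao2015} proposed to learn all of its stages together by optimizing a single surrogate objective. The first requirement on a surrogate is Fisher consistency: optimizing it should lead to an optimal regime. For one stage this is a question about classification, where the theory is well developed \cite{Zhang2004,BJM2006,TewariBartlett2007}. In particular, Bartlett, Jordan and McAuliffe \cite{BJM2006} attached to every margin loss a transform that decides consistency and gives the best comparison of excess risks. They also proved that a convex margin loss is consistent exactly when it has a negative derivative at zero.

No such theory has been available for several stages. Laha et al.\ \cite{Laha2024} showed that the hinge surrogate of \cite{Zhao2015} and a class of smooth concave surrogates are inconsistent. They pointed out the difficulty of expressing consistency through analytic properties of the surrogate \cite[Remark 2]{Laha2024}. The closest result to ours is due to Laha et al.\ \cite{Laha2025}, who found necessary and sufficient conditions for products of nonnegative one-stage surrogates. That class contains no nonconstant concave function, and they describe the general question as poorly understood even for binary treatments. Here we answer it without any product structure.

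We use the setting of \cite{Laha2025}. A trajectory is $(O_1,A_1,\dots,O_T,A_T,Y)$. The covariate $O_t$ lies in a Euclidean space and includes any intermediate reward. The treatment $A_t$ lies in $[k_t]=\{1,\dots,k_t\}$, where $k_t\ge2$, and the history is $H_t=(O_1,A_1,\dots,A_{t-1},O_t)$. The propensities $\pi_t(\cdot|H_t)$ are bounded away from zero, and the total reward satisfies $0<y_0\le Y\le y_1<\infty$. These bounds may depend on the distribution. A score $f=(f_1,\dots,f_T)$ consists of Borel functions $f_t(H_t)\in\RR^{k_t}$. It prescribes the treatment $\pred f_t(H_t)$, the largest index of a maximal coordinate. We write $f(H)=(f_t(H_t))_{t\le T}$ and $A=(A_t)_{t\le T}$, and apply $\pred$ stage by stage. With $W=Y/\prod_t\pi_t(A_t|H_t)$, the value of $f$ and its surrogate value are
\[
\EE\big[W\,\one[A=\pred f(H)]\big]\qquad\text{and}\qquad \EE\big[W\,\psi(f(H);A)\big],
\]
where $\psi$ is a real Borel function that is bounded above.

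It is convenient to pass to losses. Put $L=\sup\psi-\psi$, and let $\mu$ be the law of $(O_1,A_1,\dots,O_T,A_T)$ after reweighting by $W/\EE W$. Define
\[
\cR(f)=\mu\{A\ne\pred f(H)\},\qquad \cE(f)=\int L(f(H);A)\,d\mu,
\]
with infima $\cR^*$ and $\cE^*$ over all scores. The regret and the surrogate regret are $\EE W$ times $\cR(f)-\cR^*$ and $\cE(f)-\cE^*$, respectively.

For $0<\delta\le1/\max_tk_t$, let $\cP_\delta$ be the class of laws with $\mu(A_t=j|H_t)\ge\delta$ for all $t$ and $j$. The laws that arise above are exactly those in $\bigcup_\delta\cP_\delta$. Indeed, $\mu(A_t=j|H_t)$ is proportional in $j$ to $\EE[Y/\prod_{s>t}\pi_s(A_s|H_s)\,|\,H_t,A_t=j]$, so it is at least $y_0/(k_ty_1)$. Conversely, any $\mu\in\cP_\delta$ is obtained by keeping its covariate transitions, drawing the treatments uniformly and setting $Y=\prod_t\mu(A_t|H_t)$.

\begin{defi}
A loss is a Borel function $L(x;a)\in[0,\infty)$ of $x\in\prod_t\RR^{k_t}$ and $a\in\prod_t[k_t]$. It is Fisher consistent if, for every $\delta$, every $\mu\in\cP_\delta$ and every sequence of scores, $\cE(f^{(\ell)})\to\cE^*$ implies $\cR(f^{(\ell)})\to\cR^*$.
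\end{defi}

Our criterion uses a function of one real variable that is computed from $L$ alone. For a function $u$ of $a_t\in[k_t]$, let
\[
M_tu=\delta\sum_{a_t}u(a_t)+(1-k_t\delta)\max_{a_t}u(a_t).
\]

\begin{defi}
For $c\ge0$, let
\begin{multline}\label{def.game}
\Lambda_\delta(c)=\sup_{x_1,b_1}\inf_{\xi_1}M_1\cdots\sup_{x_T,b_T}\inf_{\xi_T}M_T\\
\Big\{c\,\one[a=b]-c\,\one[a=\pred x]+\int_0^1L(\xi(u);a)\,du-L(x;a)\Big\},
\end{multline}
where $x_t\in\RR^{k_t}$, $b_t\in[k_t]$, and $\xi_t:[0,1]\to\RR^{k_t}$ is a step function. For $\theta\in[0,1]$, let $\Psi_\delta(\theta)=\sup_{c\ge0}\{c\theta-\Lambda_\delta(c)\}$.
\end{defi}

Formula \eqref{def.game} is the value of a game. At each stage we are shown a score $x_t$ and a rival treatment $b_t$. We must replace $x_t$ by a possibly randomized score $\xi_t$ before $a_t$ is revealed. The aim is to move an amount $c$ of loss from the rival sequence to the predicted sequence without harming any other sequence. Consistency turns out to mean that this can be done to first order in $c$.

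\begin{thm}\label{thm.general}
Let $L$ be any loss.

(1) For every $\delta$ and every $c\ge0$,
\begin{equation}\label{eq.dual}
\Lambda_\delta(c)=\sup_{\mu\in\cP_\delta}\sup_f\big\{c(\cR(f)-\cR^*)-(\cE(f)-\cE^*)\big\}.
\end{equation}
Hence, for all $\mu\in\cP_\delta$ and all $f$,
\begin{equation}\label{eq.comparison}
\Psi_\delta\big(\cR(f)-\cR^*\big)\le\cE(f)-\cE^*,
\end{equation}
and $\Psi_\delta$ is the largest nondecreasing, lower semicontinuous, convex function with this property.

(2) $L$ is Fisher consistent if and only if $\lim_{c\downarrow0}\Lambda_\delta(c)/c=0$ for every $\delta$. In that case $\Psi_\delta(\theta)>0$ for all $\theta>0$.

(3) If every $L(\cdot;a)$ is convex, the $\xi_t$ in \eqref{def.game} may be restricted to constant functions.
\end{thm}

For convex losses one would like a condition on derivatives, as in \cite{BJM2006}. We obtain one under a monotonicity assumption. It requires no smoothness, strict convexity or symmetry between treatments.

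\begin{defi}
A loss is monotone convex if each $L(\cdot;a)$ is convex, is unchanged when a constant is added to all coordinates of one block $x_t$, and is strictly increasing in the coordinate $x_{t,j}$ for every $t$ and every $j\ne a_t$.
\end{defi}

We write $x_{\le t}=(x_1,\dots,x_t)$ and $x_{<t}=x_{\le t-1}$, and $D^+$ for the right derivative at $\varepsilon=0$.

\begin{thm}\label{thm.convex}
For a monotone convex loss $L$, the following are equivalent.

(i) $L$ is Fisher consistent.

(ii) Whenever the covariates are constant and all treatment sequences have positive $\mu$-probability, every minimizer of $\cE$ predicts a most probable sequence, however ties among maximal coordinates are broken.

(iii) There are maps $v_t=v_t(x_{\le t},i_{\le t},b_{\le t},a_{<t})\in\RR^{k_t}$, equal to zero when $i_{\le t}=b_{\le t}$, such that
\begin{equation}\label{eq.first}
D^+L(x+\varepsilon v;a)\le\one[a=i]-\one[a=b]
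\end{equation}
for all $x$ and all treatment sequences $a,b,i$ with $i_t\in\argmax x_t$ for each $t$.
\end{thm}

Condition (ii) concerns an ordinary classification problem with $k_1\cdots k_T$ classes. So for these losses the arrival of new information between stages creates no further obstacle.

This reduction fails for general losses. To see this, label binary treatments by $\pm1$ and replace each score by the difference of its two coordinates, so that $\pred=\sgn$ with $\sgn0=1$. We use this convention for all binary problems. Take $T=2$ and
\[
L(x;a)=\one[a\ne\sgn x]+\one[a_1=1,\ a_2\ne\hat a(x)],\qquad
\hat a(x)=\begin{cases}\sgn(x_1-1),&x_1\ge0,\\ \sgn x_2,&x_1<0.\end{cases}
\]
Without covariates, one score minimizes the expectations of both terms, so $\cR(f)-\cR^*\le\cE(f)-\cE^*$. Now let $O_1$ be constant and $\mu(A_1=1)=0.6$. Let $O_2$ be an independent uniform sign, and let $A_2=O_2$ with conditional probability $0.9$. The least value of $\cE$ is $0.46+0.30$ when $f_1\ge0$, and $0.64+0.06$ when $f_1<0$. A minimizer therefore has $\cR(f)=0.64$, although $\cR^*=0.46$.

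For two binary stages, the case studied in \cite{Laha2024}, the maps $v_t$ can be eliminated. Subscripts on $\Phi$ denote partial derivatives.

\begin{thm}\label{thm.two}
Let $\Phi:\RR^2\to[0,\infty)$ be convex, differentiable and strictly decreasing in each variable. The loss $\Phi(a_1x_1,a_2x_2)$ is Fisher consistent if and only if
\begin{equation}\label{eq.two}
\Phi_1(0,y)+\frac{\Phi_2(0,y)}{\Phi_2(0,-y)}\,\Phi_1(0,-y)=2\Phi_1(0,0)\qquad\text{for all }y>0.
\end{equation}
If the loss is Fisher consistent and $\nabla\Phi$ is differentiable at the origin, then $\Phi_{22}(0,0)=0$.
\end{thm}

Curvature at a single point thus rules out $e^{-x-y}$ and $\log(1+e^{-x}+e^{-y})$. Our last result applies the criteria to a family in which they can be met. Recall the large-margin unified machine (LUM) losses of Liu, Zhang and Wu \cite{LiuZhangWu2011}. For $0\le p<\infty$ and $0<q<\infty$, they are given by $V(u)=1-u$ when $u<\frac p{1+p}$, and by $V(u)=\frac1{1+p}\big(\frac q{(1+p)u-p+q}\big)^q$ otherwise.

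\begin{thm}\label{thm.lum}
Let $V:\RR\to[0,\infty)$ be convex and differentiable, with $V'(0)=-1$ and $-2<V'<0$. For binary treatments define $L(x;a)=s_T+TV(0)$, where
\begin{equation}\label{eq.recursion}
s_0=0,\qquad s_t=s_{t-1}+V\big(a_tx_t+\tfrac12s_{t-1}\big)-V(0).
\end{equation}
This loss is monotone convex. It is Fisher consistent for every $T$ if and only if $V$ is affine on $(-\infty,0]$, and then $\Lambda_\delta(c)\le V(c)-V(0)+c$ for all $T$ and $\delta$. In particular, for a LUM loss,
\begin{equation}\label{eq.lum}
\cR(f)-\cR^*\le
\begin{cases}
\frac{1+p}{p}\,(\cE(f)-\cE^*),&p>0,\\[3pt]
\sqrt{\frac{2(q+1)}q\,(\cE(f)-\cE^*)},&p=0.
\end{cases}
\end{equation}
\end{thm}

For $T=1$ the loss is $V(a_1x_1)$, and \eqref{eq.lum} is due to Fan and Xiang \cite{FanXiang2019}, with a larger constant when $p=0$. Other one-stage linear bounds based on an affine piece appear in \cite{MohriZhong2026}. As a by-product, Theorem \ref{thm.lum} shows that consistent concave surrogates exist, which was doubted in \cite{Laha2024}.

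\section{Proof of the Main Theorems}

In one stage, comparison theorems follow from compactness of the simplex of conditional probabilities \cite{Zhang2004}. We replace the simplex by a space of nested conditional laws, a device from multistage stochastic programming \cite{PflugPichler2012}.

Fix $\delta$, and let $\Delta_t$ be the set of probability vectors on $[k_t]$ with all entries at least $\delta$. Then $M_tu=\max_{\eta\in\Delta_t}\sum_j\eta_ju(j)$. Let $\cZ_T$ be a single point. For $t=T,\dots,1$, let $\cN_t=\Delta_t\times\cZ_t^{k_t}$, and let $\cZ_{t-1}$ be the set of probability measures on $\cN_t$ with the weak topology. All these spaces are compact and metrizable, and we fix metrics on them. A point of $\cN_t$ is written $n=(\eta,\zeta_1,\dots,\zeta_{k_t})$.

For a loss $G$, put $m_T^G=G$ and $\sigma_T=1$, and define backwards
\begin{align*}
F_t^G(x_{\le t},a_{<t};n)&=\sum_j\eta_j\,m_t^G(x_{\le t},(a_{<t},j);\zeta_j),\\
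g_t^G(x_{<t},a_{<t};n)&=\inf_{x_t}F_t^G(x_{\le t},a_{<t};n),\\
m_{t-1}^G(x_{<t},a_{<t};\zeta)&=\int g_t^G(x_{<t},a_{<t};n)\,d\zeta(n),\\
\sigma_{t-1}(\zeta)&=\int\max_j\eta_j\sigma_t(\zeta_j)\,d\zeta(n).
\end{align*}
The functions $\sigma_t$ are continuous, and both $\sigma_t$ and $m_t^G$ are affine in $\zeta$. The next lemma shows in particular that the integrals are well defined.

Call a family of nonnegative real functions on a compact metric space \emph{tame} if it has two properties. First, there is $K$ with $\varphi(z)\le K\varphi(z')$ for all members $\varphi$ and all $z,z'$. Second, for each $\varepsilon>0$ there is $r>0$ with $\varphi(z)\le(1+\varepsilon)\varphi(z')$ for all members $\varphi$ whenever $z,z'$ are at distance less than $r$. Members of a tame family are continuous.

\begin{lem}\label{lem.tame}
As the arguments $x$ and $a$ vary, the functions $m_t^G$ form a tame family on $\cZ_t$, and the functions $F_t^G$ and $g_t^G$ form a tame family on $\cN_t$.
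\end{lem}

\begin{proof}
The claim is trivial for $m_T^G$. Suppose it holds for $m_t^G$. The coordinates $\eta_j$ lie in $[\delta,1]$, so the claim holds for $F_t^G$. Both inequalities pass to infima, so it holds for $g_t^G$.

A member $g$ of this last family either vanishes identically or has $\inf g>0$. In the second case the functions $g/\inf g$ take values in $[1,K]$ and are equicontinuous. By the Arzel\`a--Ascoli theorem they form a totally bounded subset of $C(\cN_t)$. Hence the maps $\zeta\mapsto\int(g/\inf g)\,d\zeta$ are uniformly equicontinuous on $\cZ_{t-1}$. They too take values in $[1,K]$, which proves the claim for $m_{t-1}^G$.
\end{proof}

Given $\mu\in\cP_\delta$, fix versions of its conditional laws. Let $Z_T$ be the point of $\cZ_T$. Going backwards, put
\[
N_t=\big(\mu(A_t=\cdot\,|H_t),\,Z_t(H_t,1),\dots,Z_t(H_t,k_t)\big)\in\cN_t,
\]
and let $Z_{t-1}=Z_{t-1}(H_{t-1},A_{t-1})$ be the conditional law of $N_t$ given $(H_{t-1},A_{t-1})$. In particular $Z_0\in\cZ_0$ is the law of $N_1$. From now on $\EE$ denotes expectation under $\mu$.

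\begin{lem}\label{lem.dp}
Every point of $\cZ_0$ equals $Z_0$ for some $\mu\in\cP_\delta$. For every $\mu\in\cP_\delta$ and every loss $G$,
\[
\inf_f\EE\,G(f(H);A)=m_0^G(Z_0),\qquad 1-\cR^*=\sigma_0(Z_0).
\]
Moreover, with $i_t=\pred f_t(H_t)$ and $N_t=(\eta,\zeta_1,\dots,\zeta_{k_t})$ in the $t$-th term,
\begin{equation}\label{eq.regret}
\cR(f)-\cR^*=\sum_{t=1}^T\EE\Big[\one[A_{<t}=i_{<t}]\Big(\max_j\eta_j\sigma_t(\zeta_j)-\eta_{i_t}\sigma_t(\zeta_{i_t})\Big)\Big].
\end{equation}
\end{lem}

\begin{proof}
Given $\zeta\in\cZ_0$, draw $O_1=(\eta,\zeta_1,\dots,\zeta_{k_1})$ from $\zeta$, then $A_1$ from $\eta$, then $O_2$ from $\zeta_{A_1}$, and so on. This gives $N_t=O_t$ and $Z_0=\zeta$. Each $\cN_t$ is Borel isomorphic to a Borel subset of $\RR$, so the covariates can be taken real.

For any $f$, backward induction shows that the conditional expectation of $G(f(H);A)$ given $(H_t,A_t)$ is at least $m_t^G(f_{\le t},A_{\le t};Z_t)$. Thus $\EE\,G(f(H);A)\ge m_0^G(Z_0)$.

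For the reverse inequality fix $\varepsilon>0$. Partition each $\cN_t$ into finitely many Borel cells of diameter less than the $r$ given by Lemma \ref{lem.tame}. We define $f_1,f_2,\dots$ in turn, each with finitely many values. For each value of $(f_{<t},A_{<t})$ and each cell, choose $x_t$ with $F_t^G\le g_t^G+\varepsilon$ at one point of the cell, and use it whenever $N_t$ lies in that cell. Then $F_t^G\le(1+\varepsilon)^2g_t^G+(1+\varepsilon)\varepsilon$ on the whole cell. Evaluating all functions along the trajectory, we have
\begin{equation}\label{eq.tower}
\EE\,m_t^G=\EE\,F_t^G,\qquad \EE\,g_t^G=\EE\,m_{t-1}^G.
\end{equation}
Iterating over $t$ and letting $\varepsilon\to0$ proves the first formula.

Finally, the $t$-th term of \eqref{eq.regret} equals
\[
\EE\big[\one[A_{<t}=i_{<t}]\,\sigma_{t-1}(Z_{t-1})\big]-\EE\big[\one[A_{\le t}=i_{\le t}]\,\sigma_t(Z_t)\big].
\]
So the sum is $\sigma_0(Z_0)-1+\cR(f)$. It is nonnegative, and it vanishes when each $i_t$ maximizes $\eta_j\sigma_t(\zeta_j)$. This proves the remaining claims.
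\end{proof}

We evaluate \eqref{def.game} by exchanging one infimum and one maximum per stage, as is done for online learning in \cite{AABR2009}. We use the minimax theorem of Ky Fan \cite{KyFan1953} in the following form. Let $h(n,\nu)$ be a real function that is continuous in $n$ on a compact Hausdorff space and affine in $\nu$ on a convex set. Suppose that for all $n',n''$ and $\lambda\in[0,1]$ there is $n$ with $h(n,\cdot)\ge\lambda h(n',\cdot)+(1-\lambda)h(n'',\cdot)$. Then $\inf_\nu\max_nh=\max_n\inf_\nu h$.

\begin{proof}[{\bf Proof of Theorem \ref{thm.general}}]
(1) Let $L_c(x;a)=L(x;a)+c\,\one[a=\pred x]$. By Lemma \ref{lem.dp},
\begin{equation}\label{eq.Gamma}
\sup_f\big\{c(\cR(f)-\cR^*)-(\cE(f)-\cE^*)\big\}=\Gamma(c,Z_0),
\end{equation}
where $\Gamma(c,\zeta)=c\,\sigma_0(\zeta)+m_0^L(\zeta)-m_0^{L_c}(\zeta)$. So \eqref{eq.dual} says that $\Lambda_\delta(c)=\max_{\zeta\in\cZ_0}\Gamma(c,\zeta)$.

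Let $U_t$ be the part of \eqref{def.game} to the right of $M_t$, with $U_0=\Lambda_\delta(c)$. Let $\nu_t$ be the law of $\xi_{\le t}$ under Lebesgue measure. We claim that
\begin{equation}\label{eq.U}
U_t=\max_{\zeta\in\cZ_t}\Big\{c\,\one[a_{\le t}=b_{\le t}]\,\sigma_t(\zeta)+\int m_t^L(z,a_{\le t};\zeta)\,d\nu_t(z)-m_t^{L_c}(x_{\le t},a_{\le t};\zeta)\Big\}.
\end{equation}
For $t=T$ this is the definition. If it holds for $t$, then $M_tU_t=\max_{n\in\cN_t}h(n,\nu_t)$, where
\[
h(n,\nu)=c\,\one[a_{<t}=b_{<t}]\,\eta_{b_t}\sigma_t(\zeta_{b_t})+\int F_t^L(z,a_{<t};n)\,d\nu(z)-F_t^{L_c}(x_{\le t},a_{<t};n).
\]
As $\xi_t$ varies, $\nu_t$ runs through the convex set of all finitely supported laws whose first $t-1$ blocks have law $\nu_{t-1}$. The function $h$ is affine in $\nu$, and it is continuous in $n$ by Lemma \ref{lem.tame}. Given $n',n''$ and $\lambda$, define $n$ by
\[
\eta=\lambda\eta'+(1-\lambda)\eta'',\qquad \zeta_j=\frac{\lambda\eta_j'\zeta_j'+(1-\lambda)\eta_j''\zeta_j''}{\eta_j}.
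\]
Since $\sigma_t$ and $m_t^G$ are affine, $h(n,\cdot)=\lambda h(n',\cdot)+(1-\lambda)h(n'',\cdot)$. Hence $\inf_{\xi_t}$ and $\max_n$ may be exchanged.

For fixed $n$, the variables $b_t$, $\xi_t$ and $x_t$ occur in different terms of $h$. Optimizing each of them gives
\begin{multline*}
U_{t-1}=\sup_{n\in\cN_t}\Big\{c\,\one[a_{<t}=b_{<t}]\max_j\eta_j\sigma_t(\zeta_j)\\
+\int g_t^L(z,a_{<t};n)\,d\nu_{t-1}(z)-g_t^{L_c}(x_{<t},a_{<t};n)\Big\}.
\end{multline*}
The supremum of a continuous function on $\cN_t$ is the maximum of its integrals against $\zeta\in\cZ_{t-1}$. This proves \eqref{eq.U} for $t-1$. The case $t=0$ is \eqref{eq.dual}.

Inequality \eqref{eq.comparison} follows at once. Any competing function of the stated kind is a supremum of affine functions $c\theta-\beta$ with $c\ge0$. By \eqref{eq.dual}, each of these has $\beta\ge\Lambda_\delta(c)$. So the competitor is at most $\Psi_\delta$.

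(2) By \eqref{eq.dual}, $\cR(f)-\cR^*\le\Lambda_\delta(c)/c+(\cE(f)-\cE^*)/c$ for all $c>0$. Thus the condition is sufficient. It also gives $c\theta-\Lambda_\delta(c)>0$ for $\theta>0$ and small $c$.

Conversely, let $L$ be Fisher consistent. Fix $\zeta\in\cZ_0$ and a law $\mu\in\cP_\delta$ with $Z_0=\zeta$. By \eqref{eq.Gamma}, the ratio $\Gamma(c,\zeta)/c$ is nonnegative and nondecreasing in $c$. For $\varepsilon>0$ there is $\beta>0$ such that, under this law, $\cE(f)-\cE^*<\beta$ implies $\cR(f)-\cR^*\le\varepsilon$. Since $\cR(f)-\cR^*\le1$, we get $\Gamma(c,\zeta)/c\le\varepsilon$ for $c\le\beta$. So the functions $\Gamma(c,\cdot)/c$ decrease pointwise to zero as $c\downarrow0$. They are continuous by Lemma \ref{lem.tame}, and $\cZ_0$ is compact. By Dini's theorem the convergence is uniform, that is, $\Lambda_\delta(c)/c\to0$.

(3) If $L$ is convex, so is each $m_t^L(\cdot,a_{\le t};\zeta)$. Suppose that $\xi_{<t}$ is constant. By \eqref{eq.U} and Jensen's inequality, replacing $\xi_t$ by its mean does not increase $U_t$ for any $a_t$. The claim follows by induction.
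\end{proof}

For the next two proofs, $L$ is monotone convex and we drop the superscript $L$. A vector in $\RR^{k_t}$ has \emph{type $j$} if its entries sum to zero and all entries except the $j$-th are positive. This sign pattern of gradients is used for one-stage losses by Wang and Scott \cite{WangScott2024}. Let $\osc u=\max_lu_l-\min_lu_l$. If $\gamma$ has type $j$ and $u_j=\min_lu_l$, then
\begin{equation}\label{eq.type}
\langle\gamma,u\rangle=\sum_{l\ne j}\gamma_l(u_l-u_j)\ge\Big(\min_{l\ne j}\gamma_l\Big)\osc u.
\end{equation}

\begin{lem}\label{lem.coercive}
For each $\zeta$, the function $m_t(\cdot,\cdot;\zeta)$ is a monotone convex loss in $t$ stages. The last block of any subgradient of $m_t(\cdot,a_{\le t};\zeta)$ has type $a_t$. For fixed $a_{<t}$ and $n$ there are $\alpha,\beta>0$ with
\begin{equation}\label{eq.coercive}
F_t(x_{\le t},a_{<t};n)\ge\alpha\osc x_t-\beta(1+\|x_{<t}\|),
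\end{equation}
and the infimum defining $g_t$ is attained.
\end{lem}

\begin{proof}
Suppose that $m_t$ is monotone convex, as it is for $t=T$. Invariance under constant shifts and strict monotonicity give the type of its subgradients. For each $j$ fix a subgradient of $m_t(\cdot,(a_{<t},j);\zeta_j)$ at the origin. The terms of $F_t$ are nonnegative, so we may keep only the term of an index $j$ at which $x_t$ is smallest. The subgradient inequality and \eqref{eq.type} then give \eqref{eq.coercive}. As $F_t$ is continuous and shift invariant in $x_t$, its infimum is attained.

Partial minimization preserves convexity and shift invariance. It preserves strict monotonicity because the minimum is attained. Integration preserves all three properties, so $m_{t-1}$ is monotone convex.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm.convex}}]
Write $I_t=\one[a_{\le t}=i_{\le t}]$ and $B_t=\one[a_{\le t}=b_{\le t}]$, with $I_0=B_0=1$.

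\emph{(i) implies (ii).} Without covariates, $\cE$ is a continuous function of finitely many vectors. Take a minimizer and a way of breaking its ties, and add $\varepsilon$ to the selected coordinates. As $\varepsilon\downarrow0$ we get a minimizing sequence that always predicts the selected treatment sequence. By (i), that treatment sequence is a most probable one.

\emph{(ii) implies (iii).} Let $w$ be an array of positive weights indexed by $(a_{t+1},\dots,a_T)$. For $t=T$ it is a single positive number. Let $m_t(x_{\le t},a_{\le t};w)$ be the minimum of $\sum_{a_{>t}}w(a_{>t})L(x;a)$ over the later scores, each of which may depend on the treatments that precede it. This is a positive multiple of some $m_t(x_{\le t},a_{\le t};\zeta)$ with a small enough $\delta$, so Lemma \ref{lem.coercive} applies. Define
\[
C_t(x_{\le t},a_{\le t})=\big\{(\gamma,\max w):\ w>0,\ \gamma\text{ is a subgradient of }m_t(\cdot,a_{\le t};w)\text{ at }x_{\le t}\big\}.
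\]
This set is nonempty and closed under multiplication by positive numbers. Here $\gamma=(\gamma_1,\dots,\gamma_t)$ has one block for each stage. Call a tuple
\[
(\gamma^j,\rho^j)\in C_t(x_{\le t},(a_{<t},j)),\qquad j\in[k_t],
\]
\emph{balanced} if $\sum_j\gamma_t^j=0$. We need three facts.

(a) Every tuple can be balanced by multiplying its members by positive numbers. Indeed, $\gamma_t^j$ has type $j$, so these vectors are the rows of the generator of an irreducible Markov chain. Its stationary distribution supplies the numbers.

(b) Take a balanced tuple with arrays $w^j$, and join them into one array $w$. Then $(\sum_j\gamma_{<t}^j,0)$ is a subgradient of $\sum_jm_t(\cdot,(a_{<t},j);w^j)$ at $x_{\le t}$. So $x_t$ is an optimal stage-$t$ score for $w$ given $(x_{<t},a_{<t})$, and
\[
\Big(\sum_j\gamma_{<t}^j,\ \max_j\rho^j\Big)\in C_{t-1}(x_{<t},a_{<t}).
\]

(c) If in addition $a_s\in\argmax x_s$ for all $s<t$, then $\rho^{i_t}=\max_j\rho^j$ for every $i_t\in\argmax x_t$. To see this, use (a) to complete the pair obtained in (b) to a balanced tuple at stage $t-1$, rescaling only the new members. Apply (b) again, and continue up to the first stage. We obtain positive weights on all treatment sequences that contain the $w^j$ as subarrays. For these weights, $x_1,\dots,x_t$ are successive optimal scores along $a_{<t}$. Choosing optimal scores at all other histories gives a minimizer of $\cE$, once the weights are normalized. Its ties can be broken so that the predicted sequence begins with $(a_{<t},i_t)$. This sequence has weight at most $\rho^{i_t}$, and by (ii) no sequence has larger weight.

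We now construct $v_t$ by induction on $t$ so that
\begin{equation}\label{eq.invariant}
\langle\gamma,v_{\le t}\rangle\le(I_t-B_t)\rho\qquad\text{for all }(\gamma,\rho)\in C_t(x_{\le t},a_{\le t}).
\end{equation}
For $t=0$ both sides are zero. Assume \eqref{eq.invariant} for $t-1$, and fix $x_{\le t},i_{\le t},b_{\le t},a_{<t}$. If $i_{\le t}=b_{\le t}$, take $v_t=0$, and both sides are again zero. Otherwise we seek $v_t$ in the $(k_t-1)$-dimensional space of vectors with zero sum. For each $j$ and each $(\gamma,\rho)\in C_t(x_{\le t},(a_{<t},j))$, it must lie in the half-space
\[
\langle\gamma_t,v_t\rangle\le r_j(\gamma,\rho):=\big(I_{t-1}\one[j=i_t]-B_{t-1}\one[j=b_t]\big)\rho-\langle\gamma_{<t},v_{<t}\rangle.
\]
We say that this half-space has type $j$. By \eqref{eq.type}, the intersection of one half-space of each type is compact. By Helly's theorem and compactness, it is enough to show that any $k_t$ of the half-spaces have a common point.

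If some type $j$ is missing among them, all their normals have a positive $j$-th entry. A large multiple of $-e_j$, shifted to have zero sum, is then a common point. Otherwise there is one half-space of each type, given by pairs $(\gamma^j,\rho^j)$. If they had no common point, Farkas' lemma would give $\lambda_j\ge0$ with
\[
\sum_j\lambda_j\gamma_t^j=0,\qquad \sum_j\lambda_jr_j(\gamma^j,\rho^j)<0.
\]
No $\lambda_j$ is zero, since otherwise the $j$-th entry of the first sum would be positive. As $r_j$ is linear, we may absorb $\lambda_j$ into the $j$-th pair and assume that the tuple is balanced. But then
\begin{align*}
\sum_jr_j(\gamma^j,\rho^j)&=I_{t-1}\rho^{i_t}-B_{t-1}\rho^{b_t}-\Big\langle\sum_j\gamma_{<t}^j,v_{<t}\Big\rangle\\
&\ge(I_{t-1}-B_{t-1})\max_j\rho^j-\Big\langle\sum_j\gamma_{<t}^j,v_{<t}\Big\rangle\ge0.
\end{align*}
The first inequality uses (c). The second uses (b) and the induction hypothesis. This contradiction proves that $v_t$ exists. For $t=T$ and $w=1$, maximizing \eqref{eq.invariant} over the subgradients of $L(\cdot;a)$ gives \eqref{eq.first}.

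\emph{(iii) implies (i).} Fix $\delta$. We first show by backward induction that
\begin{equation}\label{eq.back}
D^+m_t(x_{\le t}+\varepsilon v_{\le t},a_{\le t};\zeta)\le(I_t-B_t)\sigma_t(\zeta)
\end{equation}
for all $\zeta\in\cZ_t$ and all admissible $x_{\le t},i_{\le t},b_{\le t},a_{\le t}$. For $t=T$ this is \eqref{eq.first}. Assume it for $t$, and fix the variables of the first $t-1$ stages and a point $n\in\cN_t$. Let $x_t$ be any minimizer of $F_t$, let $i_t\in\argmax x_t$, and let $b_t$ maximize $\eta_j\sigma_t(\zeta_j)$. Along the line $x+\varepsilon v$ we have $g_t\le F_t$, with equality at $\varepsilon=0$. Since $v_t$ does not depend on $a_t$, it follows that
\begin{equation}\label{eq.node}
D^+g_t(x_{<t}+\varepsilon v_{<t},a_{<t};n)\le I_{t-1}\,\eta_{i_t}\sigma_t(\zeta_{i_t})-B_{t-1}\max_j\eta_j\sigma_t(\zeta_j).
\end{equation}
The right side is at most $(I_{t-1}-B_{t-1})\max_j\eta_j\sigma_t(\zeta_j)$. The difference quotients on the left are continuous in $n$ and decrease as $\varepsilon\downarrow0$. Integrating in $n$ and using monotone convergence gives \eqref{eq.back} for $t-1$.

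If $a_s\in\argmax x_s$ for all $s<t$, we may take $i_{<t}=b_{<t}=a_{<t}$. Then $v_{<t}=0$, and the left side of \eqref{eq.node} vanishes. So, after such a beginning, every minimizer $x_t$ of $F_t$ satisfies
\begin{equation}\label{eq.good}
\eta_{i_t}\sigma_t(\zeta_{i_t})=\max_j\eta_j\sigma_t(\zeta_j)\qquad\text{for all }i_t\in\argmax x_t.
\end{equation}

Now let $\mu\in\cP_\delta$ and $\cE(f^{(\ell)})\to\cE^*$. We may assume that all $\cE(f^{(\ell)})$ are finite and that each $f_t^{(\ell)}$ has zero sum. The functions $m_t,F_t,g_t$ are continuous in $x$ and in their last argument separately, hence jointly measurable. So \eqref{eq.tower} holds for these scores, and
\[
\cE(f^{(\ell)})-\cE^*=\sum_{t=1}^T\EE\big[F_t(f_{\le t}^{(\ell)},A_{<t};N_t)-g_t(f_{<t}^{(\ell)},A_{<t};N_t)\big].
\]
The $T$ differences are nonnegative. Every subsequence therefore has a further subsequence along which they all tend to zero almost surely. Fix a trajectory on which they do. By \eqref{eq.coercive}, continuity of $g_t$ and induction on $t$, each sequence $f_t^{(\ell)}(H_t)$ is bounded.

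Suppose that the $t$-th integrand in \eqref{eq.regret} is nonzero on this trajectory for infinitely many $\ell$. Among these, pass to a subsequence on which $f_{\le t}^{(\ell)}$ tends to some $x_{\le t}$ and $\pred f_t^{(\ell)}=i_t$ is constant. In the limit, $A_s\in\argmax x_s$ for $s<t$, the vector $x_t$ minimizes $F_t$, and $i_t\in\argmax x_t$. This contradicts \eqref{eq.good}. Hence all integrands in \eqref{eq.regret} tend to zero almost surely, and dominated convergence gives $\cR(f^{(\ell)})\to\cR^*$ along the subsequence. The first subsequence was arbitrary, so (i) follows.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm.two}}]
We check condition (ii) of Theorem \ref{thm.convex}. Both partial derivatives of $\Phi$ are negative. For positive weights $w=(w_+,w_-)$, let
\[
h(x;w)=\min_y\{w_+\Phi(x,y)+w_-\Phi(x,-y)\}.
\]
The expression in braces has derivative $(w_+-w_-)\Phi_2(x,0)$ at $y=0$. So when $w_+\ne w_-$, each minimizer $y$ is nonzero and has the sign of $w_+-w_-$. Thus the second decision is always correct.

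The convex function $h(\cdot;w)$ is touched from above at every point by a differentiable function. It is therefore differentiable, and for any minimizer $y$ at $x=0$,
\begin{equation}\label{eq.envelope}
h'(0;w)=w_+\Phi_1(0,y)+w_-\Phi_1(0,-y)<0.
\end{equation}
Let $w$ and $\tilde w$ be the weights after $a_1=1$ and $a_1=-1$. The first score minimizes $h(x;w)+h(-x;\tilde w)$, whose derivative at zero is $h'(0;w)-h'(0;\tilde w)$. If the ratio $h'(0;w)/\max w$ does not depend on $w$, the first decision is correct. If it does depend on $w$, rescaling gives $w,\tilde w$ with $h'(0;w)=h'(0;\tilde w)$ and $\max w\ne\max\tilde w$. Then $x=0$ is a minimizer, and one way of breaking the tie is wrong. So consistency is equivalent to the ratio being constant.

For $w=(1,1)$ we may take $y=0$, and the ratio is $2\Phi_1(0,0)$. By symmetry it remains to consider $w_+>w_-$, in which case the minimizers are positive. A number $y>0$ is a minimizer at $x=0$ exactly when $w_-/w_+=\Phi_2(0,y)/\Phi_2(0,-y)$, and this quotient lies in $(0,1]$ by convexity. By \eqref{eq.envelope}, the ratio is therefore constant if and only if \eqref{eq.two} holds.

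If $\nabla\Phi$ is differentiable at the origin, the left side of \eqref{eq.two} is $2\Phi_1+2y\,\Phi_1\Phi_{22}/\Phi_2+o(y)$, with all derivatives taken at $(0,0)$. Hence $\Phi_{22}(0,0)=0$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm.lum}}]
Let $S(s,u)=s+V(u+s/2)-V(0)$, so that $s_t=S(s_{t-1},a_tx_t)$. The function $S$ is convex, strictly increasing in $s$ and strictly decreasing in $u$. Also $s_t\ge s_{t-1}-V(0)$. Thus $L$ is nonnegative and monotone convex.

For $T=2$ we have $\Phi_1(0,y)=-1-V'(y)/2$ and $\Phi_2(0,y)=V'(y)$. Identity \eqref{eq.two} becomes $V'(y)\big(1+1/V'(-y)\big)=0$ for all $y>0$. So consistency requires $V'=-1$ on $(-\infty,0]$.

Assume this from now on, and put $\omega(c)=V(c)-V(0)+c\ge0$. Then $V$ is $1$-Lipschitz, and $S$ is $1$-Lipschitz in $s$. We also have
\begin{equation}\label{eq.shift}
S(s+h,u-h/2)=S(s,u)+h\qquad\text{for all }h\in\RR.
\end{equation}
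Let $i_t=\sgn x_t$, and define $I_t$ and $B_t$ as before. In \eqref{def.game} choose the constant functions
\[
\xi_t=x_t'+\tfrac c2B_{t-1}b_t,\qquad\text{where } x_t'=x_t-\tfrac c2I_{t-1}i_t.
\]
This choice uses only $x_{\le t}$, $b_{\le t}$ and $a_{<t}$. Let $s_t'$ follow the recursion \eqref{eq.recursion} with scores $x'$ and initial value $s_0'=c$. Let $s_t''$ follow it with scores $\xi$ and initial value $s_0''=0$.

First compare $s'$ with $s$. As long as $I_t=1$, identity \eqref{eq.shift} gives $s_t'=s_t+c$. For such $t$ we also have $a_tx_t\ge0$, so by induction $s_t\le S(s_{t-1},0)=s_{t-1}/2\le0$. At the first stage with $a_t\ne i_t$, if there is one, the number $r=a_tx_t+s_{t-1}/2$ is nonpositive. Convexity then gives
\[
s_t'-s_t=c+V(r+c)-V(r)\le\omega(c).
\]
After that the two scores agree, and the bound persists because $S$ is increasing and $1$-Lipschitz in $s$. In all cases $s_T'\le s_T+cI_T+\omega(c)$.

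Next compare $s''$ with $s'$. As long as $B_t=1$, identity \eqref{eq.shift} gives $s_t''=s_t'-c$. At the first stage with $a_t\ne b_t$, if there is one, put $r=a_tx_t'+s_{t-1}'/2$. Then
\[
s_t''-s_t'=-c+V(r-c)-V(r)\le0,
\]
and this bound also persists. So $s_T''\le s_T'-cB_T$.

Together these give $L(\xi;a)-L(x;a)\le cI_T-cB_T+\omega(c)$. The expression in braces in \eqref{def.game} is thus at most $\omega(c)$. Each $M_t$ is monotone and fixes constants, so $\Lambda_\delta(c)\le\omega(c)$. Since $\omega(c)=o(c)$, Theorem \ref{thm.general} shows that $L$ is Fisher consistent.

For a LUM loss with $p>0$ we have $\omega\big(\frac p{1+p}\big)=0$. For $p=0$ we have $V''\le\frac{q+1}q$ on $(0,\infty)$, so $\omega(c)\le\frac{q+1}{2q}c^2$. Applying \eqref{eq.dual} with $c=\frac p{1+p}$ in the first case, and with $c=\frac q{q+1}(\cR(f)-\cR^*)$ in the second, gives \eqref{eq.lum}.
\end{proof}

\section{Conclusion}

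Necessary and sufficient conditions for Fisher consistency were known for one stage \cite{BJM2006,TewariBartlett2007} and for nonnegative product surrogates \cite{Laha2025}. Theorem \ref{thm.general} gives such a condition for every real surrogate that is bounded above, and shows that consistency always comes with a comparison theorem. For monotone convex losses, Theorems \ref{thm.convex} and \ref{thm.two} reduce the question to first derivatives, or to a problem without covariates. Losses with flat pieces, such as hinge losses, are covered by Theorem \ref{thm.general} but not by this reduction. As in \cite{Laha2025}, we have assumed that rewards are bounded and bounded away from zero. The general comparison function may depend on the ratio of these bounds through $\delta$, while the bounds \eqref{eq.lum} do not.

\end{document}
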